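# Refutation calculi for lattice-based logics: residuals, distributivity and analytic extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refutation display calculi have so far been given for basic LE-logics, with completeness restricted to sequents without residuals. We construct one for every extension of a basic LE-logic by finitely many analytic structural rules, allowing residuals everywhere. A sequent is invalid iff it has a possibly infinite refutation. It has a finite, possibly cyclic, refutation iff it has a finite countermodel. For basic logics, finite trees suffice. Finite refutations are also complete for basic distributive logics, and for all such extensions of lattice-based modal logic in which every modality is reflexive. Anticuts outside cycles can be eliminated. Finally, we determine the finite signatures for which finite refutations are complete for every such extension. In each remaining finite signature, some extension has no effective sound and complete refutation calculus for its fully residuated language.

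## 1 Introduction

A refutation calculus certifies invalidity by a derivation. The idea goes back to Łukasiewicz; see [13] for a survey. Display calculi [2] are sequent calculi in which every substructure can be isolated on one side of the turnstile. They give a uniform proof theory for LE-logics, the logics of normal lattice expansions, and for their extensions by analytic inductive axioms [14, 15].

De Domenico, Greco, Palmigiano, Piazza and Sabatini [5] combined these two lines of work. Their main theorem provides a refutation display calculus for each basic LE-logic, complete for sequents without residuals. They leave three directions open: distributive logics, axiomatic extensions, and uniform elimination of the anticut rules studied in [22].

In this paper we remove the restriction on residuals and address all three directions. To each signature and each finite set $\mathsf R$ of analytic structural rules we attach a calculus $\mathrm D^r(\mathsf R)$, in which the display rules move a focus through the sequent. We prove the following.

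- The calculus is sound and complete for all sequents if infinite refutations are allowed. Its finite refutations refute exactly the sequents with a finite countermodel. For $\mathsf R=\varnothing$, finite trees suffice (Theorems 4.2 and 4.4).
- For every $\mathsf R$, anticuts outside cycles can be eliminated from finite refutations (Theorem 4.6).
- In finite signatures, finite refutations are complete for the basic distributive logics, and for *every* $\mathsf R$ that makes all modalities of a lattice-based modal logic reflexive. These logics are therefore decidable (Theorems 5.1 and 5.2).
- We classify the finite signatures, with any chosen modalities assumed reflexive, for which finite refutations are complete for every $\mathsf R$. In the other cases the invalid sequents of some extension are not recursively enumerable, so no other effective calculus could succeed (Theorem 5.4).

The closest earlier decidability results are those of Greco, Jipsen, Liang, Palmigiano and Tzimoulis [14]. They prove the finite model property for basic LE-logics and for extensions satisfying a finiteness condition, met for instance by rules that do not increase complexity upwards. Our result on reflexive modal logics puts no condition on the analytic rules.

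Several of our tools are borrowed. The countermodel construction adapts the frames of [11, 14]. Infinite counter-proofs and their finite representations are studied by Dowek and Jiang [6], and cyclic proofs with unfolding by Brotherston and Simpson [4]. Links between finite models and regular languages appear in [8, 20], and the use of Higman's lemma follows [3, 7]. Undecidable display calculi for classical modal logic go back to Kracht [19].

**Structure of the paper.** Section 2 fixes notation and Section 3 defines the calculi. Section 4 proves soundness, completeness and anticut elimination. Section 5 determines when finite refutations suffice. Section 6 derives tableaux, and Section 7 lists open questions.

## 2 Preliminaries

We follow [5, 14], except that residuals may occur in formulas as well as in structures.

**Languages and algebras.** A signature $\mathcal L$ consists of disjoint sets $\mathcal F,\mathcal G$ of connectives. Each connective $h$ has an arity $n_h$ and an order-type $\varepsilon_h\in\{1,\partial\}^{n_h}$. A superscript $\partial$ reverses $\le$, $\vdash$ and $\nvdash$, and a superscript $1$ does nothing.

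Each $f\in\mathcal F$ and $g\in\mathcal G$ has a *residual* $f_i^\sharp$, respectively $g_i^\flat$, in each coordinate $i$. If that coordinate has type $\partial$, the residual belongs to the same class and has the same order-type. Otherwise it belongs to the opposite class, and the types of the other coordinates are reversed. Adding the residuals gives $\mathcal F^*$ and $\mathcal G^*$. *Formulas* are built from atoms with $\top,\bot,\wedge,\vee$ and the connectives in $\mathcal F^*\cup\mathcal G^*$.

An *algebra* is a complete lattice with operations for these connectives such that, for $f\in\mathcal F$ and $g\in\mathcal G$,
$$f(\bar a)\le b\iff a_i\le^{\varepsilon_f(i)}f_i^\sharp(\bar a[b]_i),\qquad b\le g(\bar a)\iff g_i^\flat(\bar a[b]_i)\le^{\varepsilon_g(i)}a_i .$$
Here $\bar a[b]_i$ is $\bar a$ with $b$ in place $i$. Every operation is then monotone in its coordinates of type $1$ and antitone in the others.

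**Structures and sequents.** *Precedent* structures, of sign $+$, and *succedent* structures, of sign $-$, are given by
$$\Pi::=\varphi\mid\hat\top\mid\hat f(\bar X),\qquad \Sigma::=\varphi\mid\check\bot\mid\check g(\bar X)\qquad(f\in\mathcal F^*,\ g\in\mathcal G^*).$$
An argument of type $1$ has the sign of the whole, and an argument of type $\partial$ has the opposite sign. We write $\tilde h$ for a *structural connective* $\hat f$ or $\check g$. Structures are evaluated like the corresponding formulas. A sequent $\Pi\vdash\Sigma$ is *true* under a valuation $v$ if $v(\Pi)\le v(\Sigma)$.

For $X,Y$ of opposite signs, $X\mid Y$ is the sequent that has the precedent one on the left. Residuation yields two-way, truth-preserving *display rules*
$$\tilde h(\bar X)\mid Y\quad\equiv\quad X_i\mid\tilde h_i(\bar X;Y),$$
where $\tilde h_i(\bar X;Y)$ applies the appropriate structural connective to $Y$ and the $X_j$ with $j\ne i$. *Duality* exchanges the two sides of sequents, $\mathcal F$ with $\mathcal G$, $\wedge$ with $\vee$, and $\top$ with $\bot$.

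**Sequents as trees.** Joining the roots of $\Pi$ and $\Sigma$ turns a sequent into a tree with a marked edge, in which formulas count as leaves. Display rules only move the mark. A node of a connective $h\in\mathcal F\cup\mathcal G$ has *ports* $0,\dots,n_h$. It reads as $h$ from port $0$, and as the $i$th residual from port $i\geq 1$.

Orient each edge from its precedent side to its succedent side. For $h\in\mathcal F$, the coordinates of type $1$ are in-ports and all other ports are out-ports. For $h\in\mathcal G$ the orientations are reversed. A precedent leaf has one out-port and a succedent leaf has one in-port. Every finite tree obtained by matching out-ports with in-ports represents a class of display-equivalent sequents.

**Analytic extensions.** A *pattern* is a structure or sequent with signed variables in place of formulas. An *analytic rule* has finitely many patterns $P_j$ as premises and a pattern $C$ as conclusion, and each of its variables occurs exactly once in $C$. We assume that $C$ contains neither $\hat\top$ nor $\check\bot$. By monotonicity, replacing these in $C$ by fresh variables gives an equivalent rule. Analytic inductive axioms are equivalent to such rules [14, 15].

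Throughout, $\mathsf R$ is a finite set of analytic rules. An *$\mathsf R$-algebra* is an algebra in which they preserve truth under every assignment. A sequent is *valid* if it is true under all valuations in all $\mathsf R$-algebras. The basic logic is the case $\mathsf R=\varnothing$.

**Cut-free rules.** The calculus $\mathrm D(\mathsf R)$ consists of the display rules, the rules in $\mathsf R$, the axioms $p\vdash p$, $\bot\vdash\Sigma$ and $\Pi\vdash\top$, and the following rules with their duals:
$$\frac{\varphi_i\vdash\Sigma}{\varphi_1\wedge\varphi_2\vdash\Sigma}\qquad\frac{\varphi_1\vdash\Sigma\quad\varphi_2\vdash\Sigma}{\varphi_1\vee\varphi_2\vdash\Sigma}\qquad\frac{\hat f(\bar\varphi)\vdash\Sigma}{f(\bar\varphi)\vdash\Sigma}\qquad\frac{(\varphi_i\vdash^{\varepsilon_g(i)}X_i)_i}{g(\bar\varphi)\vdash\check g(\bar X)}.$$
All these rules preserve truth under each valuation in an $\mathsf R$-algebra.

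## 3 Refutation display calculi for analytic LE-logics

Each sequent gives rise to a *plain* antisequent $\Pi\nvdash\Sigma$, two *focused* antisequents $[\Pi]\nvdash\Sigma$ and $\Pi\nvdash[\Sigma]$, and an antisequent $\Pi\nvdash_\rho\Sigma$ for each $\rho\in\mathsf R$. Informally, a focused antisequent excludes the inferences acting inside the brackets, and $\nvdash_\rho$ excludes $\rho$ at the marked edge. We use $\nmid$ in the same way as $\mid$.

To treat infinitely many structures at once, we allow signed *names* $\alpha,\beta,\dots$ as leaves of antisequents. A *grammar* is a finite set of names with finitely many productions $\alpha\to X$. Here $X$ has the sign of $\alpha$ and may contain names, but is not itself a name. An *instance* of a structure or antisequent is a name-free one obtained from it by repeatedly applying productions to single occurrences of names. Sequents are name-free unless we say otherwise.

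The *head* of a structure is its outermost structural symbol, or the structure itself if it is a formula. A name has no head. A sequent, possibly with names, *clashes* with a pattern $C$ if it has a different head at some position where $C$ has a structural connective.

The calculus $\mathrm D^r(\mathsf R)$ has the following rules and their duals.

- Focusing and display rules, where $Y_i=\tilde h_i(\bar X;Y)$, $1\le i\le n_h$ and $\rho\in\mathsf R$:
$$\mathrm{Foc}\ \frac{[\Pi]\nvdash\Sigma\qquad\Pi\nvdash[\Sigma]\qquad(\Pi\nvdash_\rho\Sigma)_\rho}{\Pi\nvdash\Sigma}\qquad\quad\mathrm{Dis}\ \frac{([X_i]\nmid Y_i)_i\qquad(X_i\nmid_\rho Y_i)_{i,\rho}}{[\tilde h(\bar X)]\nmid Y}$$

- Axiomatic rules:
$$[\hat\top]\nvdash\Sigma\qquad[\top]\nvdash\Sigma\qquad[p]\nvdash\Sigma\qquad[g(\bar\varphi)]\nvdash\Sigma$$
Side condition: in the last two, $\Sigma$ has a head, which differs from $p$ and from $\check g$ respectively.

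- Logical rules, for $f\in\mathcal F^*$ and $g\in\mathcal G^*$, with one rule for each index $i$:
$$\frac{\varphi_1\nvdash\Sigma\quad\varphi_2\nvdash\Sigma}{[\varphi_1\wedge\varphi_2]\nvdash\Sigma}\qquad\frac{\varphi_i\nvdash\Sigma}{[\varphi_1\vee\varphi_2]\nvdash\Sigma}\qquad\frac{\hat f(\bar\varphi)\nvdash\Sigma}{[f(\bar\varphi)]\nvdash\Sigma}\qquad\frac{\varphi_i\nvdash^{\varepsilon_g(i)}X_i}{[g(\bar\varphi)]\nvdash\check g(\bar X)}$$

- Rules for $\rho\in\mathsf R$, with premises $P_j$ and conclusion $C$:
$$\mathrm{Match}\ \frac{\Pi'\nvdash\Sigma'}{\Pi\nvdash_\rho\Sigma}\qquad\quad\mathrm{Clash}\ \frac{}{\Pi\nvdash_\rho\Sigma}$$
Side conditions: in Match, $\Pi\vdash\Sigma$ is $\sigma C$ and $\Pi'\vdash\Sigma'$ is $\sigma P_j$, for some substitution $\sigma$ and some $j$. In Clash, $\Pi\vdash\Sigma$ clashes with $C$.

- Rules for names, acting on one occurrence in an antisequent $J$:
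$$\mathrm{Unfold}\ \frac{(J\{X\})_{\alpha\to X}}{J\{\alpha\}}\qquad\quad\mathrm{Fold}\ \frac{J\{\alpha\}}{J\{X\}}\quad(\alpha\to X)$$

The rules other than Fold and Unfold are called *proper*.

**Definition 3.1.** A *refutation* of $\Pi\vdash\Sigma$ consists of a grammar and a directed graph labelled by antisequents, with root $\Pi\nvdash\Sigma$. Each node follows from its successors by a specified rule, and no infinite path uses only Fold and Unfold. The refutation is *finite* if the graph is.

For a finite graph, the path condition says that every cycle contains a proper rule. Finite refutations can thus be checked mechanically.

**Example 3.2.** Let $\mathsf R=\varnothing$, and let $\blacksquare$ be the residual of a monotone unary $\Diamond\in\mathcal F$. Two axioms and Foc give $p\nvdash q$. A logical rule gives $[\blacksquare p]\nvdash\check\blacksquare q$, and Dis gives $[\hat\Diamond\blacksquare p]\nvdash q$. With the axiom $\hat\Diamond\blacksquare p\nvdash[q]$, Foc yields $\hat\Diamond\blacksquare p\nvdash q$.

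**Example 3.3.** Let $\mathsf R$ consist of the reflexivity rule $\rho$, which infers $x\vdash y$ from $\hat\Diamond x\vdash y$. Proof search for $p\vdash q$ now meets every $\hat\Diamond^np\vdash q$. Take the productions $\alpha\to p$, $\alpha\to\hat\Diamond\alpha$, $\beta\to q$ and $\beta\to\check\blacksquare\beta$. Reading upwards, fold $p\nvdash q$ to $\alpha\nvdash\beta$ and apply Foc.

- The premise $\alpha\nvdash_\rho\beta$ follows from $\hat\Diamond\alpha\nvdash\beta$, which folds to $\alpha\nvdash\beta$.
- The premise $[\alpha]\nvdash\beta$ unfolds to $[p]\nvdash\beta$ and $[\hat\Diamond\alpha]\nvdash\beta$. The former unfolds to two axioms. The latter follows by Dis from antisequents that fold to $[\alpha]\nvdash\beta$ and $\alpha\nvdash_\rho\beta$.
- The premise $\alpha\nvdash[\beta]$ is treated dually.

This is a finite refutation.

## 4 Soundness and completeness of the refutation calculi

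A set $Z$ of sequents is a *Hintikka set* if every application of a rule of $\mathrm D(\mathsf R)$ with conclusion in $Z$ has a premise in $Z$. In particular, $Z$ contains no axiom and is closed under display. The *rows* of $Z$ are the sets $\{\Sigma:(\Pi\vdash\Sigma)\in Z\}$. The next lemma is the frame construction of [11, 14] in the form we need.

**Lemma 4.1.** *For every Hintikka set $Z$ there are an $\mathsf R$-algebra $\mathbb A_Z$ and a valuation falsifying all members of $Z$. If $Z$ has finitely many rows, $\mathbb A_Z$ is finite. A sequent built from structural connectives alone is false in $\mathbb A_Z$ only if it lies in $Z$.*

*Proof.* For a set $A$ of structures of one sign, let $A^\perp$ consist of the $Y$ of the opposite sign with $(X\mid Y)\notin Z$ for all $X\in A$. Consider the pairs $a=(a^+,a^-)$ of a precedent and a succedent set with $a^-=(a^+)^\perp$ and $a^+=(a^-)^\perp$. Ordered by inclusion of first components, they form a complete lattice. Each $a^-$ is an intersection of complements of rows, which gives the finiteness claim.

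For $A$ of sign $s$, let $\langle A\rangle$ be the element with $s$-component $A^{\perp\perp}$. For precedent $A$ and succedent $B$,
$$\langle A\rangle\le\langle B\rangle\iff(\Pi\vdash\Sigma)\notin Z\ \text{ for all }\Pi\in A,\ \Sigma\in B.\tag{1}$$
Define $h(\bar a)=\langle\tilde h(a_1^{s_1},\dots,a_n^{s_n})\rangle$, where $s_i$ is the sign of the $i$th argument and $\tilde h$ acts elementwise. By display, $Y\in\tilde h(\bar A)^\perp$ iff $\tilde h_i(\bar A;Y)\subseteq A_i^\perp$. This condition is unchanged when $A_i$ is replaced by $A_i^{\perp\perp}$. Hence
$$h(\langle A_1\rangle,\dots,\langle A_n\rangle)=\langle\tilde h(A_1,\dots,A_n)\rangle.\tag{2}$$
Since $a=\langle a^+\rangle=\langle a^-\rangle$, the residuation laws follow from (1) and closure of $Z$ under display. The last claim of the lemma follows from (1) and (2).

Take a rule of $\mathsf R$ and an assignment $x\mapsto a_x$. Let $\sigma$ range over the substitutions sending each $x$ into the component of $a_x$ of its sign. By induction, for each structure pattern $t$, the structure $\sigma t$ lies in the corresponding component of the value of $t$. So if all premises are true, no $\sigma P_j$ lies in $Z$, and then no $\sigma C$ does. As $C$ has no repeated variables and no $\hat\top$ or $\check\bot$, (2) shows that each side $t$ of $C$ has value $\langle\{\sigma t\}_\sigma\rangle$. The two sides share no variable, so $C$ is true by (1).

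Put $v(p)=\langle\{p\}\rangle$, with $p$ taken as a precedent. We show by induction that each formula $\varphi$ lies in both $v(\varphi)^+$ and $v(\varphi)^-$. For atoms, $\top$ and $\bot$ this holds because $Z$ contains no axiom.

Let $\varphi=\varphi_1\wedge\varphi_2$. For $\Sigma\in v(\varphi_i)^-$, the sequent $\varphi_i\vdash\Sigma$ is outside $Z$, hence so is $\varphi\vdash\Sigma$. Thus $\varphi\in v(\varphi_1)^+\cap v(\varphi_2)^+=v(\varphi)^+$. For $\Pi$ in this set, both $\Pi\vdash\varphi_i$ are outside $Z$, hence so is $\Pi\vdash\varphi$. Thus $\varphi\in v(\varphi)^-$.

Let $\varphi=f(\bar\varphi)$. By induction $\hat f(\bar\varphi)\in v(\varphi)^+$, and the left rule gives $\varphi\in v(\varphi)^+$. If $X_i\in v(\varphi_i)^{s_i}$ for all $i$, then each $X_i\mid\varphi_i$ is outside $Z$, and so is $\hat f(\bar X)\vdash\varphi$. Thus $\varphi\in v(\varphi)^-$. The other cases are dual.

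It follows that every structure $X$ of sign $s$ lies in $v(X)^s$. So no true sequent lies in $Z$. ∎

The sequents underivable in $\mathrm D(\mathsf R)$ form a Hintikka set. Hence $\mathrm D(\mathsf R)$ derives exactly the valid sequents, and in a finite signature these are recursively enumerable.

**Theorem 4.2 (Soundness).** *A sequent with a refutation is invalid. A sequent with a finite refutation fails in a finite $\mathsf R$-algebra.*

*Proof.* Let $\mathcal J$ be the set of instances of labels of the refutation. We claim that each $J\in\mathcal J$ follows by a proper rule from members of $\mathcal J$.

An instance of the conclusion of Fold or Unfold is an instance of one of its premises. By the path condition, $J$ is therefore an instance of the conclusion of a proper rule. Instantiate the premises of that rule accordingly. This is possible because no structure variable is repeated in the conclusion; for Match, no variable is repeated in $C$. Heads and clashes survive instantiation. This proves the claim.

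Let $Z_0$ consist of the sequents whose plain antisequent is in $\mathcal J$, and let $Z$ be its closure under display. Among the proper rules, only Foc concludes a plain antisequent, and only Dis concludes one with focus $\tilde h(\bar X)$. Starting from a member of $Z_0$, these two rules visit every edge of its tree and focus on every leaf. So for $(X\mid Y)\in Z$ we have:

- $X\nmid_\rho Y$ is in $\mathcal J$ for all $\rho\in\mathsf R$;
- $[X]\nmid Y$ is in $\mathcal J$ if $X$ is a formula.

No proper rule concludes $[p]\nvdash p$, $[\bot]\nvdash\Sigma$ or $\Pi\nvdash[\top]$, so the corresponding axioms are outside $Z$. If the conclusion of a logical rule of $\mathrm D(\mathsf R)$ is in $Z$, focus on its principal formula. Only the corresponding logical refutation rules apply, and they put a premise in $Z_0$. If $\sigma C\in Z$ for a rule $\rho\in\mathsf R$, then Clash does not apply, and Match puts some $\sigma P_j$ in $Z_0$. So $Z$ is a Hintikka set, and Lemma 4.1 gives the first assertion.

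Now suppose the refutation is finite. Let $\Theta$ be the finite set of substructures of its labels and productions. Call name-free structures of one sign *equivalent* if they are instances of the same members of $\Theta$. This is a congruence of finite index, and membership in $Z_0$ depends only on the classes of the two sides.

The row of $\Pi$ is $D_1(\Pi)\cup D_2(\Pi)$. Here $D_1(\Pi)$, respectively $D_2(\Pi)$, consists of the $\Sigma$ for which moving the mark of $\Pi\vdash\Sigma$ zero or more steps into $\Pi$, respectively into $\Sigma$, can give a member of $Z_0$. In the first case $\Sigma$ stays intact, so $D_1(\Pi)$ is a union of classes. In the second $\Pi$ stays intact, so $D_2(\Pi)$ depends only on the class of $\Pi$. Thus $Z$ has finitely many rows. ∎

For the converse, fix a valuation $v$ in an $\mathsf R$-algebra, together with values for any names. Call an antisequent *correct* if its underlying sequent is false. Let $m\geq 0$ bound the depth of the conclusions of $\mathsf R$. Call an antisequent *exposed* if neither side has a name at depth at most $m$.

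**Lemma 4.3.** *Every correct exposed antisequent follows by a proper rule from correct premises.*

*Proof.* Foc and Dis leave the underlying sequent unchanged up to display. They cover plain antisequents and foci $\tilde h(\bar X)$. By duality, it suffices to consider the remaining precedent foci.

The foci $\hat\top$ and $\top$ give axioms, and $\bot$ is impossible. The focus $p$ gives an axiom, since the other side cannot be $p$. The cases of $\wedge$, $\vee$ and $f$ follow from the meaning of these connectives. For $[g(\bar\varphi)]\nvdash\Sigma$, either the axiom applies or $\Sigma=\check g(\bar X)$. In the latter case some $\varphi_i\vdash^{\varepsilon_g(i)}X_i$ is false, by monotonicity.

Finally, an exposed $\Pi\nvdash_\rho\Sigma$ either clashes with $C$ or has the form $\sigma C$, because $C$ has no repeated variables. In the second case some $\sigma P_j$ is false, since $\rho$ preserves truth. ∎

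**Theorem 4.4 (Completeness).** *Let $S$ be any sequent, with or without residuals.*

1. *If $S$ is invalid, it has a name-free refutation. If $\mathsf R=\varnothing$, this can be taken to be a finite tree of height $O(|S|^2)$.*
2. *If $S$ fails in a finite $\mathsf R$-algebra, it has a finite refutation.*

*In both cases, all formulas used are subformulas of formulas in $S$.*

*Proof.* (1) Name-free antisequents are exposed, so we can iterate Lemma 4.3. Give weight $2$ to each symbol inside a formula and weight $1$ to each structural symbol. Read upwards, the logical rules lower the weight. Foc and Dis preserve it, and Dis shrinks the focus. For $\mathsf R=\varnothing$, a branch thus has $O(|S|)$ logical steps, separated by $O(|S|)$ other steps.

(2) Let $v$ falsify $S$ in a finite $\mathsf R$-algebra. For each element $a$, take names $a^+$ and $a^-$ of value $a$. For each $X$ of sign $s$ and value $a$ in the following finite list, add the production $a^s\to X$:

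- the subformulas of $S$, with either sign, and $\hat\top,\check\bot$;
- the structures $\tilde h(\bar\alpha)$ whose arguments are names and whose connective occurs, up to residuation, in $S$ or $\mathsf R$.

Fold and Unfold then preserve values. Call an antisequent *reduced* if both its sides are names. Every antisequent in this vocabulary folds to a reduced one.

Create one node for each of the finitely many correct reduced antisequents. Above it, build a finite tree of Unfold steps with exposed leaves. Apply Lemma 4.3 at each leaf, fold each premise until it is reduced, and identify the result with its node. Likewise fold the plain antisequent of $S$. The graph is finite, and each cycle contains a proper rule. ∎

Call $\mathsf R$ *finitely refutable* if every invalid sequent has a finite refutation.

**Corollary 4.5.** *$\mathsf R$ is finitely refutable iff every invalid sequent fails in a finite $\mathsf R$-algebra. In that case, for a finite signature, validity is decidable.*

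*Proof.* The equivalence follows from Theorems 4.2 and 4.4. To decide validity, enumerate derivations and finite refutations in parallel. ∎

We next add the *anticut* rules and reverse substitution, for name-free antisequents, where $\theta$ substitutes formulas for atoms:
$$\frac{\Pi\nvdash\Sigma\quad\Pi\vdash\varphi}{\varphi\nvdash\Sigma}\qquad\frac{\Pi\nvdash\Sigma\quad\varphi\vdash\Sigma}{\Pi\nvdash\varphi}\qquad\frac{\theta\Pi\nvdash\theta\Sigma}{\Pi\nvdash\Sigma}.$$
A *hybrid refutation* is a finite refutation which may use these rules at nodes lying on no cycle. Their sequent premises must be derivable in $\mathrm D(\mathsf R)$. The restriction on cycles is needed: without it, for $\mathsf R=\varnothing$, the antisequents $p\nvdash p$ and $p\wedge p\nvdash p$ could be derived from each other.

**Theorem 4.6 (Anticut elimination).** *For every $\mathsf R$, finitely refutable or not, a hybrid refutation can be transformed into a finite refutation of the same sequent in $\mathrm D^r(\mathsf R)$.*

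*Proof.* Since the new inferences lie on no cycle, there is one from which no other is reachable. Its antisequent premise has a finite refutation, hence a finite countermodel by Theorem 4.2. The sequent underlying its conclusion fails in the same algebra, by transitivity of $\le$ or by composing the valuation with $\theta$. Theorem 4.4(2) gives a finite refutation of that sequent, which we insert using fresh names. This removes one new inference, and we repeat. ∎

Unlike the calculi of [5], ours use several kinds of antisequent. With residuals, finitely many schemata of the usual form cannot do without them. Call a rule schema *plain* if:

- its conclusion is a plain antisequent, and its finitely many premises are sequents or plain antisequents;
- it is written with structure, formula and atom variables;
- its only side conditions are inequalities between atom variables.

In a finite signature, our conditions on heads expand into finitely many cases satisfying the last two requirements.

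**Proposition 4.7.** *Let $\mathsf R=\varnothing$, and let $\mathcal F$ contain a connective $\circ$ of order-type $(1,1)$. No finite set of plain schemata derives, by finite trees whose sequent premises are valid, exactly the antisequents of the invalid sequents.*

*Proof.* Suppose such a set exists, and let $n$ exceed the number of atom variables in each schema. Let $S$ be the invalid sequent $(\cdots(p_1\circ p_2)\cdots)\circ p_n\vdash q$. By residuation, $S$ is true under the same valuations as a sequent $p_i\vdash\psi_i$ with $p_i$ absent from $\psi_i$.

Let $\theta_i$ send $p_i$ to $p_i\wedge\psi_i$ and fix the other atoms. It is a projective unifier in the sense of [12]: every $v\circ\theta_i$ satisfies $S$, and $v\circ\theta_i=v$ whenever $v$ satisfies $S$. Call $T$ *entailed* if it is true whenever $S$ is. Then, for each $i$, $T$ is entailed iff $\theta_iT$ is valid.

We show by induction on derivations that no refuted sequent is entailed. Given the last inference, choose $p_i$ which is not the value of an atom variable. Applying $\theta_i$ gives another instance of the same schema. Its sequent premises are valid. By the induction hypothesis, its antisequent premises have invalid underlying sequents, so they are derivable. Its conclusion is then derivable, so its underlying sequent is invalid. Thus the original conclusion is not entailed.

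Since $S$ is entailed, it is not refuted, a contradiction. ∎

## 5 Finite refutations for axiomatic extensions

In this section signatures are finite.

**Distributive logics.** Add a connective $\sqcap$ of order-type $(1,1)$ to $\mathcal F$, and let $\mathsf{Dist}$ consist of
$$\frac{x\vdash z}{x\mathbin{\hat\sqcap}y\vdash z}\qquad\frac{y\vdash z}{x\mathbin{\hat\sqcap}y\vdash z}\qquad\frac{x\mathbin{\hat\sqcap}x\vdash z}{x\vdash z}.$$
These rules say that $\sqcap$ is $\wedge$. As $\sqcap$ is residuated, the lattice is distributive. Conversely, every normal distributive lattice expansion embeds in a $\mathsf{Dist}$-algebra, its canonical extension (see [15]). So $\mathsf{Dist}$ presents the basic distributive LE-logic, expanded with residuals.

**Theorem 5.1.** *If $\mathsf R\supseteq\mathsf{Dist}$ and each conclusion in $\mathsf R$ has at most one occurrence of a structural connective, then $\mathsf R$ is finitely refutable.*

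*Proof.* We use a standard algebraic filtration (cf. [16]). Let $v$ falsify $S$ in an $\mathsf R$-algebra $\mathbb A$. The values of the subformulas and substructures of $S$ generate a finite bounded sublattice $B$. For $h\in\mathcal F^*$, let $h^B(\bar b)$ be the least element of $B$ above $h(\bar b)$. For $h\in\mathcal G^*$, take the greatest element below it.

Under assignments into $B$, a sequent pattern with at most one connective has the same truth value in $B$ and in $\mathbb A$. In particular, the residuation laws hold in $B$. By induction, passing from $\mathbb A$ to $B$ can only raise the value of a precedent pattern and lower that of a succedent pattern. So if the premises of a rule are true in $B$, they are true in $\mathbb A$. Its conclusion is then true in $\mathbb A$, and hence in $B$.

Thus $B$ is a finite $\mathsf R$-algebra. The values in $S$ are unchanged, so Corollary 4.5 applies. ∎

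This covers $\mathsf{Dist}$ itself and its extensions by, for example, $p\vdash\Diamond p$, $\Diamond p\vdash\Diamond\Diamond p$, $\Box p\vdash\Diamond p$ and $p\vdash\Box\Diamond p$.

**Reflexive logics.** A *modality* is a monotone unary connective of $\mathcal L$. Let $\mathcal U$ be a set of unary connectives of $\mathcal L$, and let $\mathcal U^*$ consist of them and their residuals. We say that $\mathsf R$ makes $\mathcal U$ *reflexive* if
$$p\vdash\Diamond p,\qquad\Box p\vdash p,\qquad p\vdash{\lhd}{\rhd}p,\qquad{\rhd}{\lhd}p\vdash p$$
are valid for all monotone $\Diamond\in\mathcal F^*,\Box\in\mathcal G^*$ and antitone ${\lhd}\in\mathcal F^*,{\rhd}\in\mathcal G^*$ belonging to $\mathcal U^*$. For a set of modalities this amounts to one reflexivity axiom for each, since the axiom for the residual follows.

The *degree* of a sequent counts the occurrences, structural or within formulas, of non-nullary connectives in $(\mathcal F^*\cup\mathcal G^*)\setminus\mathcal U^*$.

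**Theorem 5.2.** *Suppose $\mathsf R$ makes $\mathcal U$ reflexive, and no application of a rule in $\mathsf R$ has a premise of greater degree than its conclusion. Then $\mathsf R$ is finitely refutable.*

*Proof.* Let $v$ falsify $S$, let $d$ be its degree, and let $\Phi$ be its set of subformulas. Let $Z$ consist of the false sequents of degree at most $d$ whose formulas lie in $\Phi$. No rule of $\mathrm D(\mathsf R)$ raises the degree upwards, so $Z$ is a Hintikka set containing $S$.

Write $X\preceq X'$ if $X$ arises from $X'$ by repeatedly deleting a monotone structural connective from $\mathcal U^*$, or two adjacent antitone ones. By reflexivity, deletion can only lower precedents and raise succedents. It preserves leaves and degree. So $Z$ is upward closed for $\preceq$ on both sides.

We claim that $\preceq$ is a well-quasi-order on the structures over $\Phi$ of degree at most $d$. Erasing all structural connectives from $\mathcal U^*$ leaves one of finitely many skeletons. A structure is thus a skeleton with a word over $\mathcal U^*$ above each node. Finite products of well-quasi-orders are well-quasi-orders, so it suffices to treat words.

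Factor a word into blocks $u\,a\,u'\,a'$ followed by a tail $u$ or $u\,a\,u'$. Here $u,u'$ are words of monotone letters and $a,a'$ are antitone letters. By Higman's lemma [17], blocks and tails are well-quasi-ordered by deletion of monotone letters. A whole block can also be deleted, so a second application of the lemma handles sequences of blocks. This proves the claim.

Therefore $Z$ is a finite union of sets $\{\Pi\vdash\Sigma:\Pi_j\preceq\Pi,\ \Sigma_j\preceq\Sigma\}$, and has finitely many rows. Apply Lemma 4.1 and Theorem 4.4. ∎

If $\mathcal U$ contains all non-nullary connectives, the degree is always $0$. So *every* finite analytic extension of a lattice-based modal logic with all modalities reflexive is finitely refutable and decidable. This remains true with an involutive negation, as in modal orthologic. The classical analogue fails, already for three commuting S5 modalities [21].

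**One modality.** With a single modality, reflexivity can be dropped.

**Theorem 5.3.** *Suppose the only non-nullary connective of $\mathcal L$ is a modality, and its constants all lie in $\mathcal F$ or all lie in $\mathcal G$. Then every $\mathsf R$ is finitely refutable.*

*Proof.* By duality, let the constants lie in $\mathcal F$. Write $\Diamond\in\mathcal F^*$ and $\blacksquare\in\mathcal G^*$ for the adjoint pair. Up to display, each sequent or sequent pattern is $\hat\Diamond^nX\vdash Y$ with leaves $X,Y$. Denote it by $(X,n,Y)$ and call $n$ its *length*. Let $m\ge1$ bound the lengths in $\mathsf R$.

A conclusion in $\mathsf R$ has the form $(x,k,y)$ or $(\hat c,k,y)$. An application substitutes $\hat\Diamond^iX$ for $x$ and $\check\blacksquare^jY$ for $y$. Call a premise *main* if it contains all variables of the conclusion. Its length then differs from that of the conclusion by a fixed amount, at most $m$ in absolute value. The other premises are variable-free or, for the conclusion $(x,k,y)$, have the form $(x,e,\check\bot)$ or $(C,e,y)$, with $C$ a structural constant or $\hat\top$. Premises of logical rules count as main. A logical rule or axiom that applies to $(X,n,Y)$ for one $n\ge1$ applies in the same way for all $n\ge1$.

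Let $v$ falsify $S$. Allow as leaves only subformulas of $S$, structural constants, $\hat\top$ and $\check\bot$. There are finitely many leaves and rules, and $\Diamond\bot=\bot$. So we can choose $t$ such that:

- if $(X,n,\check\bot)$ is true for some $n$, it is true for all $n\ge t$;
- for each rule and each $Y$, if some $j$ makes all its non-main premises $(C,e+j,Y)$ true, then some $j\le t$ does.

Let $z_n$ be the set of pairs $(X,Y)$ with $(X,n,Y)$ false. The *window* of $z$ at $n$ is $(z_{n-m},\dots,z_{n+m})$, with empty entries at negative indices. Some window recurs infinitely often. Choose two of its positions $l_0<l$ such that $l-l_0>m$ and $l_0$ exceeds both $2t+m$ and the length of $S$.

Put $\pi(n)=n$ for $n<l$, and $\pi(n)=\pi(n-l+l_0)$ otherwise. Let $z'_n=z_{\pi(n)}$. Because the two windows agree, the window of $z'$ at any $n$ is the window of $z$ at $\pi(n)$. Let $Z$ consist of the sequents $(X,n,Y)$ with $(X,Y)\in z'_n$. It contains $S$, and has finitely many rows since $z'$ is ultimately periodic.

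It remains to show that $Z$ is a Hintikka set. Suppose an application has conclusion $(X,n,Y)\in Z$ and no premise in $Z$. If $n<l$, then $z$ and $z'$ agree on all lengths involved. The premises are then true and the conclusion false, which is impossible.

If $n\ge l$, apply the same rule with the false conclusion $(X,\pi(n),Y)$. Its main premises are true by the window property. Its variable-free premises have length at most $m$, so they are true too. For a conclusion $(x,k,y)$ we must still choose new exponents $i',j'$ in place of $i,j$. By the window property, the non-main premises $(C,e+\pi(j),Y)$ are all true. So some $j'\le t$ makes them true. Put $i'=\pi(n)-k-j'\ge t$. For each premise $(x,e,\check\bot)$, the sequent $(X,\pi(e+i),\check\bot)$ is true, hence so is $(X,e+i',\check\bot)$. Again all premises are true, a contradiction. ∎

**The classification.** A non-nullary connective that is antitone in every coordinate is a *source* if it lies in $\mathcal F$, and a *sink* if it lies in $\mathcal G$. Sources have only out-ports and sinks have only in-ports. Any other connective of arity at least $2$ is *mixed*. Thus every connective is a constant, a modality, a source, a sink, or mixed.

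**Theorem 5.4.** *Let $\mathcal L$ be a finite signature and $\mathcal T$ a possibly empty set of its modalities. Let $\mathsf R$ range over the finite sets of analytic rules making $\mathcal T$ reflexive. The following are equivalent.*

1. *Every such $\mathsf R$ is finitely refutable.*
2. *For every such $\mathsf R$, the invalid sequents of the fully residuated language are recursively enumerable.*
3. *One of the following holds:*
   - *(a) $\mathcal T$ contains all modalities, no connective is mixed, and $\mathcal L$ does not have both a source and a sink;*
   - *(b) the only non-nullary connective is a modality, and the constants all lie in $\mathcal F$ or all lie in $\mathcal G$.*

For the signature $\{\Diamond,\Box\}$, for instance, the two reflexivity axioms together guarantee finite refutability, and neither does alone.

The negative direction needs two undecidable closure problems. A *shift clause* over $\mathbb N^D$ has the form
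$$w+e_1,\dots,w+e_n\Rightarrow w+e_0\qquad(n\ge1),$$
and a *sum clause* over $\mathbb N$ has the form
$$w,\ w+e_1,\ w',\ w'+e_2\Rightarrow w+w'+e_0.$$
The $e_i$ are fixed, while $w,w'$ range over all points. The first two premises of a sum clause are its *left* premises. Given a set of clauses, $\mathrm{cl}(E)$ is the least superset of $E$ closed under them.

We use two published results.

- The halting computations of a Turing machine can be written, with the initial configuration at the right end after a separator, so that they form an intersection of two linear context-free languages [1].
- If the base-$b$ notations of a set of numbers form such an intersection, then the set is a component of the least solution of a finite system $X_i=t_i(\bar X)$ over subsets of $\mathbb N$, where the $t_i$ use union, intersection, elementwise addition and singleton constants. Jeż and Okhotin [9] prove this for all languages accepted by trellis automata, which include these intersections.

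**Lemma 5.5.**

1. *There are finitely many shift clauses over $\mathbb N^2$ and a point $e_*$ such that it is undecidable whether $e_*\in\mathrm{cl}(E)$ for a given finite $E$.*
2. *There are finitely many shift and sum clauses over $\mathbb N$, a number $e_*$, a finite set $E$, a computable family of finite sets $E_r$, and an undecidable $\Omega\subseteq\mathbb N$ with the following properties. If $r\notin\Omega$, then $e_*\notin\mathrm{cl}(E\cup E_r)$. If $r\in\Omega$, then $e_*$ is derivable from $E\cup E_r$ with all left premises of sum clauses in $\mathrm{cl}(E)$.*

*Proof.* We first allow finitely many *colours*, facts $A(u)$, and clauses
$$A_1(u+e_1),\dots,A_n(u+e_n)\Rightarrow A_0(u+e_0),\qquad B(u),C(u')\Rightarrow A(u+u').$$
Colours can be coded by residues, an idea also used in [10]. Let the colours be integers in $(k,2k]$, identified with $(A,0)$ in dimension $2$, and put $M=4k+1$. The *code* of a set $F$ of facts is $\{Mu,\,Mu+A:A(u)\in F\}$. Modulo $M$, a sum of two colours is neither $0$ nor a colour. Hence the code contains both $w$ and $w+A$ iff $w=Mu$ with $A(u)\in F$.

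Replace each premise $A_i(u+e_i)$ by the two premises $w+Me_i$ and $w+Me_i+A_i$. Make one clause for each of the two points coding the conclusion. Treat sum clauses in the same way. By the preceding observation, the closure of the code of $F$ is the code of the closure of $F$. So it suffices to construct coloured systems with a target fact $H(0)$, and to take $e_*=H$.

(1) Fix a deterministic Turing machine with undecidable halting problem, whose one-way tape begins with a marker $\#$ that is never visited. Use the cell contents, including any head state, as colours. The next content of a cell is a function $\delta$ of that cell and its two neighbours. With new colours $I,H$, take the clauses
$$A(i,t),B(i+1,t),C(i+2,t)\Rightarrow\delta(A,B,C)(i+1,t+1),\qquad\#(i,t)\Rightarrow\#(i,t+1),$$
$$I(i,t)\Rightarrow I(i+1,t),\quad I(i,t)\Rightarrow\mathrm{blank}(i,t),\quad H(i+1,t)\Rightarrow H(i,t),\quad H(i,t+1)\Rightarrow H(i,t),$$
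and $A(i,t)\Rightarrow H(i,t)$ for each halting content $A$. Start with the nonblank part of the initial configuration at time $0$, followed by one fact of colour $I$. The derivable cell facts are exactly those of the computation. So $H(0,0)$ is derivable iff the machine halts.

(2) By [1], there is an intersection $V\subseteq\Delta^+$ of two linear context-free languages for which it is undecidable whether a given word is a proper suffix of a word in $V$. Identify $\Delta$ with the integers in $(q,2q]$ and work in base $4q+1$. Let $N_1$ and $N_2$ be the sets of numbers with notations in $\Delta^+0^*$ and in $V$, respectively. Put
$$\Omega=\{r:(N_1+r)\cap N_2\ne\varnothing\}.$$
Suppose $r$ has notation $s\in\Delta^+$. Adding $r$ to a member of $N_1$ produces no carries. A gap or an overlap between their nonzero digits produces a digit outside $\Delta$. So $r\in\Omega$ iff $s$ is a proper suffix of a word in $V$, and $\Omega$ is undecidable.

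By [9], $N_1$ and $N_2$ are components of the least solution of one finite system. With a colour for each subterm, this system becomes a finite set of coloured clauses and initial facts. Let $E$ code these facts. With new colours $I,B,H$, add
$$N_1(u),I(u')\Rightarrow B(u+u'),\qquad B(u),N_2(u)\Rightarrow H(u),\qquad H(u+1)\Rightarrow H(u),$$
and let $E_r$ code $I(r)$. Then $H(0)$ is derivable iff $r\in\Omega$. No left premise of a sum clause depends on $I(r)$. ∎

*Proof of Theorem 5.4.* For (1)⇒(2), enumerate the finite refutations.

For (3)⇒(1), case (b) is Theorem 5.3. In case (a), assume by duality that there is no sink. Every node of a sequent then has at most one in-port. A tree with $n$ nodes has $n-1$ edges, so exactly one node has no in-port. Thus a sequent has at most one source node, and boundedly many leaves. With $\mathcal U=\mathcal T$, the degrees of all sequents over a finite $\Phi$ have a common bound $d$. The proof of Theorem 5.2 applies with this $d$.

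For (2)⇒(3), suppose (3) fails. Since valid sequents are recursively enumerable, it suffices to find $\mathsf R$ with undecidable validity. Up to duality, $\mathcal L$ has one of the following:

- (i) a mixed connective with at least two in-ports and an out-port;
- (ii) a source and a sink;
- (iii) a source and a modality $b\notin\mathcal T$;
- (iv) distinct modalities $a,b$ with $b\notin\mathcal T$;
- (v) a modality outside $\mathcal T$ as its only non-nullary connective, and constants $c\in\mathcal F$, $d\in\mathcal G$.

*Relational algebras.* For (i)–(iv) we use powerset algebras. Take a set $K$ and, for each connective $h$ of $\mathcal L$, a relation on $K$ indexed by the ports of $h$. The *trace* of a precedent is its value, and the trace of a succedent is the complement of its value. Read from any port, $h$ has as its trace the points at that port of those tuples whose other entries lie in the traces of the arguments. A sequent is false iff the traces of its sides meet. The residuation laws hold, since at every port falsity means that some tuple lies in the product of the traces.

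A *path pattern* is a chain of nodes from a variable $x$ to a succedent variable $y$, with unused ports closed by $\hat\top$ or $\check\bot$. Each node contributes the projection of its relation to its entry and exit ports. The pattern is false iff the composite relation, written from left to right, links the trace of $x$ to that of $y$.

Given $L\subseteq\mathbb N^2$, take distinct points $s_i,t_j$ for $i,j\in\mathbb N$, and put
$$\nu=\{(s_i,s_{i+1})\}_i\cup\{(t_{j+1},t_j)\}_j,\qquad Q_{n,m}=\{(s_i,t_j):(i+n,j+m)\notin L\}.$$
With $\chi=Q_{0,0}$ we have $Q_{n,m}=\nu^n\chi\nu^m$. In each case we give path patterns $G_{n,m}$, independent of $L$, and relations under which $G_{n,m}$ has composite $Q_{n,m}$. The set $K$ consists of the points mentioned. Unmentioned ports are unconstrained, unmentioned modalities are the identity, and all other relations are empty.

(i) On the two in-ports and the out-port, take the triples $(k,*,l)$ for $(k,l)\in\nu$, and $(*,s_{i+1},t_j)$ for $(i,j)\notin L$. The pattern enters $n+1$ nodes by the first in-port, then one by the second, then $m$ by the first, always leaving by the out-port. No step ends at $*$. An initial step from $*$ ends at some $t_j$, after which a step by the second in-port is never possible. So $*$ contributes nothing, and the composite is $Q_{n,m}$.

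(ii) Add a copy $k'$ of each point $k$. Give two ports of the sink the relation $\lambda=\{(k,k')\}_k$, and two ports of the source the relation
$$\mu=\{(k',l):(k,l)\in\nu\}\cup\{(l,k'):(k,l)\in\chi\}.$$
Then $\lambda\mu=\nu$ and $\lambda\mu^{-1}=\chi$. Use the alternating path $(\lambda\mu)^n\lambda\mu^{-1}(\lambda\mu)^m$.

(iii) Give two ports of the source the relation $\chi$. Give $b$, from in-port to out-port, the pairs $(s_{i+1},s_i)$ and $(t_{j+1},t_j)$. The pattern starts at a succedent $x$. It passes $n$ nodes $b$ backwards, then the source, then $m$ nodes $b$ forwards.

(iv) Give $b$ the edges $s_i\to s'_i$ and $t'_j\to t_j$, and the edges $s_i\to k_{ij}\to t_j$ for $(i,j)\notin L$. Give $a$ all loops and the edges $s'_i\to s_{i+1}$ and $t_{j+1}\to t'_j$. Use the path $(ba)^n\,bb\,(ab)^m$. Here $bb=\chi$. The only $ba$-predecessor of $s_i$ is $s_{i-1}$, and the only $ab$-successor of $t_j$ is $t_{j-1}$; for index $0$ there is none. So the composite is $Q_{n,m}$.

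In all four cases the modalities in $\mathcal T$ are reflexive. Moreover, $G_{w+e}$ arises from $G_e$, up to display, by a substitution for $x,y$ that depends only on $w$.

*Reduction in cases (i)–(iv).* Let $\mathsf R$ contain the reflexivity rules for $\mathcal T$. For each clause of Lemma 5.5(1), add the rule with premises $G_{e_1},\dots,G_{e_n}$ and conclusion $G_{e_0}$, normalized as in Section 2. Under any assignment in an $\mathsf R$-algebra, the set of $e$ with $G_e$ true is closed under the clauses.

Display $y$ in $G_e$, and let $\tau_e$ be the formula corresponding to the other side, with $p$ in place of $x$. We claim that
$$\tau_{e_*}\vdash\bigvee_{e\in E}\tau_e\ \text{ is valid}\iff e_*\in\mathrm{cl}(E).$$
If $e_*\in\mathrm{cl}(E)$, assign to $x$ the value of $p$ and to $y$ that of the disjunction. All $G_e$ with $e\in E$ are true, hence so is $G_{e_*}$.

Otherwise take the powerset algebra for $L=\mathrm{cl}(E)$. Since $L$ is closed, each clause gives $Q_{e_0}\subseteq Q_{e_1}\cup\dots\cup Q_{e_n}$. So this is an $\mathsf R$-algebra. Give $x$ and $y$ the traces $\{s_0\}$ and $\{t_0\}$, and give $p$ the value of $x$. Then $G_e$ is true iff $e\in L$. The disjunction lies below the value of $y$, and $\tau_{e_*}$ does not. This proves the claim.

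*Case (v).* Write $\Diamond,\blacksquare$ for the adjoint pair, and use the data of Lemma 5.5(2). Let $\mathsf R$ consist of the axioms $\hat\Diamond^e\hat c\vdash\check d$ for $e\in E$ and, for the shift and sum clauses respectively, the rules
$$\frac{(\hat\Diamond^{e_i}\hat c\vdash y)_{1\le i\le n}}{\hat\Diamond^{e_0}\hat c\vdash y}\qquad\quad\frac{x\vdash\check d\qquad\hat\Diamond^{e_1}x\vdash\check d\qquad\hat c\vdash y\qquad\hat\Diamond^{e_2}\hat c\vdash y}{\hat\Diamond^{e_0}x\vdash y}.$$
We claim that $\Diamond^{e_*}c\vdash d\vee\bigvee_{e\in E_r}\Diamond^ec$ is valid iff $r\in\Omega$.

In an $\mathsf R$-algebra, put $L(a)=\{n:\Diamond^nc\le a\}$. Substitute elements $\Diamond^ic$ for $x$ and $\blacksquare^ja$ for $y$. This shows that $L(a)$ is closed under the shift clauses, and under the sum clauses with left premises in $L(d)$. In particular, $L(d)\supseteq\mathrm{cl}(E)$. If $a$ is the value of the right side of our sequent, then $L(a)\supseteq E\cup E_r$. So $r\in\Omega$ implies $e_*\in L(a)$.

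If $r\notin\Omega$, let $L=\mathrm{cl}(E\cup E_r)$. Let $Z$ be the display closure of $\{\hat\Diamond^n\hat c\vdash\check d:n\notin L\}$. Its members contain no formulas, and $L$ is closed and contains $E$. So $Z$ is a Hintikka set. By Lemma 4.1, $L(d)=L$ in $\mathbb A_Z$. The right side of our sequent therefore has value $d$, and the sequent fails because $e_*\notin L$. ∎

## 6 Tableaux for fully residuated LE-logics

Let $\mathsf R=\varnothing$. The *tableau* for a sequent $S$ has the plain antisequent of $S$ at its root. For each application of a proper rule concluding a node, that node has a group of children, namely the premises of the application. A node is *open* if all members of one of its groups are open, and *closed* otherwise. In particular, an axiom is open, and a node that no rule concludes is closed.

**Theorem 6.1.** *Let $\mathsf R=\varnothing$. For every sequent $S$, with or without residuals, the tableau is finite and has height $O(|S|^2)$. Its root is closed iff $S$ is valid. For a finite signature, this can be tested in polynomial space.*

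*Proof.* Each node has finitely many children, and the weight argument of Theorem 4.4(1) bounds every branch. The root is open iff $S$ has a refutation that is a finite name-free tree. By Theorems 4.2 and 4.4, this holds iff $S$ is invalid. Each node has $O(|S|)$ symbols, so depth-first evaluation uses polynomial space. ∎

## 7 Conclusions

A single construction gives refutation display calculi for all finite analytic extensions of LE-logics, including distributive and residuated ones. For the classes of extensions in Theorem 5.4, its finite refutations are complete throughout a class whenever every member of the class has any effective sound and complete refutation calculus.

Two questions remain. Our anticut elimination is uniform, but it passes through a finite algebra; we have not given local reduction steps in Belnap's style. Also, the proof of Theorem 5.2 gives no explicit bound on the size of refutations, and we have not determined the complexity of the reflexive extensions.
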